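# Entropy, Not Speed: The Limits of Model-Free Optimization with Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a model-free algorithm can follow the solution of a constrained optimization problem driven by an unknown compact exosystem, when only the current values of the cost and of the constraint are measured, in white noise of intensity $\sigma$. No slow variation is assumed. We prove that the optimal worst-case long-run loss depends on the exosystem only through its *topological entropy* $h$.

For smooth strongly convex costs and a smooth convex constraint on a ball of $\mathbb R^n$, with known regularity bounds and a known safe point, we give a self-tuning algorithm such that: i) a fixed constraint is never violated, with prescribed probability, and the average excess cost is $O(\sigma\sqrt{nh})$; and ii) a moving constraint is violated at most a prescribed fraction $u\le 1/16$ of the time, and the average excess cost is $O(\sigma\sqrt{h(n+1/u)})$. For *every* exosystem, both bounds, capped at one, are optimal up to constants in the worst case over costs and constraints. The results concern time averages, and the algorithms are not computationally efficient.

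**Keywords:** Constrained Optimization, Zeroth-Order Methods, Topological Entropy

## 1. Introduction

This paper studies the online solution of a constrained convex program whose data are unknown and drift in time. Galarza-Jimenez et al. (2022) model the drift by an exosystem $\dot\theta=\rho\Psi(\theta)$ on a compact set. They show that their sliding-seeking algorithm approaches a neighborhood of the optimal trajectory when $\rho$ is small enough. This leaves open whether slowness is needed, and which property of the exosystem limits performance and safety.

Practical safety of extremum seeking for static maps was established by Williams et al. (2023) and Wang et al. (2026). Yilmaz et al. (2024) track moving optima exactly using time-varying frequencies and gains. Bianchin and Van Scoy (2024) characterize exact tracking by gradient feedback through an internal model of the exosystem. With noisy function values, minimax rates are known in terms of variation budgets and numbers of switches (Besbes et al., 2015; Liu et al., 2025). Those bounds do not give a vanishing average error under persistent motion, even if the motion is periodic.

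The closest work is Min and Russo (2023). They bound Bayesian regret through the entropy rate of the optimal actions, and give a lower bound for a particular family of bandit problems. Upper bounds in terms of entropy are therefore not new. Topological entropy is also known to govern estimation over digital channels (Savkin, 2006).

In this paper, we prove a two-sided law that holds for each individual exosystem:

- Two exosystems of equal entropy are *exactly* equally hard in the worst case, for any compact convex class of uniformly Lipschitz problems and any continuous loss. The common value is given, within a factor of two, by a static variational formula (Theorem 5).
- For smooth strongly convex programs, we determine the optimal error in terms of noise, entropy, dimension and frequency of violations (Theorems 2 and 3). In particular, zero average error is achievable for all such programs if and only if $h=0$, whatever the speed.
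- The order $\sigma\sqrt\rho$ is already unavoidable for the ordinary quadratic tracking cost whenever $h>0$ (Theorem 6).

We use several existing ideas. The variational formula is a form of the decision-estimation coefficient of Foster et al. (2021), and we follow their reduction of decisions to prediction. The predictor is an exponentially weighted forecaster (Cesa-Bianchi and Lugosi, 2006). Spherical probing is from Flaxman et al. (2005), and safe-set expansion follows Sui et al. (2015). Our sampling lemma is inspired by channel resolvability (Han and Verdú, 1993), but it must hold for all feedback laws at once.

Sections 2 and 3 contain the preliminaries and the problem. Section 4 states the algorithm and the results, which are proved in Section 5. Section 6 gives examples and Section 7 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $x_+=\max\{x,0\}$.

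Consider a Lipschitz vector field with flow $S_t$ and a compact forward-invariant set $\Theta$. Let $N(T,\varepsilon)$ be the least number of trajectories in $\Theta$ that approximate all the others within $\varepsilon$ on $[0,T]$. The *topological entropy* is the finite number $\lim_{\varepsilon\to0}\limsup_{T\to\infty}T^{-1}\log N(T,\varepsilon)$. We use four classical results.

**(F1)** The topological entropy is the supremum of the Kolmogorov–Sinai entropies $h_\mu$ of $S_1$ over the ergodic invariant measures $\mu$ of the flow in $\Theta$ (variational principle; see Walters, 1982).

**(F2)** Let $r_1,r_2>0$ have irrational ratio. An ergodic flow with $h_\mu>0$ is isomorphic to a special flow over an ergodic automorphism $(X,\mu_X,A)$ whose roof function takes only the values $r_1,r_2$ (Rudolph, 1976). The entropy of $A$ is $h_\mu$ times the mean of the roof (Abramov, 1959).

**(F3)** If an ergodic automorphism $A$ has entropy larger than $\log K$, there is a measurable $\chi:X\to\{1,\dots,K\}$ such that the variables $\chi\circ A^j$ are independent and uniform (Sinai, 1964).

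**(F4)** Let $\hat\pi$ be the empirical law of $M$ independent samples from $\pi$. Suppose a family of sets cuts at most $s$ subsets out of any $2M$ points. Then $\hat\pi(S)\ge\pi(S)-\eta\sqrt{\pi(S)}$ for all its members $S$, except with probability $4se^{-M\eta^2/4}$ (Anthony and Shawe-Taylor, 1993). For intersections of two half-spaces of $\mathbb R^d$, one has $s\le(2M+1)^{2(d+1)}$.

A *controller* applies an input $z_t\in\mathbb B$ that is a progressively measurable function of a random seed and of an output $y$ in $\mathbb R^2$. Fix $\sigma>0$, and let $Q$ be the law under which $y/\sigma$ is a Brownian motion independent of the seed. For a bounded measurable map $(t,z)\mapsto g_t(z)$, the closed loop $dy=g_t(z_t)dt+\sigma dW$ is the law $P_g$ with Girsanov density

$$\Lambda_t(g)=\exp\Big(\frac1{\sigma^2}\int_0^t g_s(z_s)\cdot dy_s-\frac1{2\sigma^2}\int_0^t|g_s(z_s)|^2ds\Big).$$

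For sampled-data controllers this is the usual solution. Under $P_g$,

$$\log\frac{\Lambda_t(g)}{\Lambda_t(g')}=\frac1{2\sigma^2}\int_0^t|g_s(z_s)-g'_s(z_s)|^2ds+\mathcal M_t, \tag{1}$$

where $\mathcal M$ is a martingale with $E\mathcal M_t^2\le t\|g-g'\|^2/\sigma^2$. The mean of (1) is the Kullback–Leibler (KL) divergence, so Pinsker's inequality gives

$$E_Q|\Lambda_t(g)-\Lambda_t(g')|\le\sqrt t\,\|g-g'\|/\sigma. \tag{2}$$

## 3. Problem Formulation

Consider the problem

$$\phi^*(\theta):=\min_{z\in\mathbb B}\ \phi(z,\theta)\ \text{ s.t. }\ c(z,\theta)\le0,\qquad \dot\theta=\rho\Psi(\theta),\quad\theta\in\Theta. \tag{3}$$

With $f=(\phi,c)$, the only measurement is $dy=f(z_t,\theta_t)dt+\sigma dW$.

**Assumption 1** *The map $\Psi:\mathbb R^p\to\mathbb R^p$ is Lipschitz, $\Theta$ is compact and forward invariant, and $\rho>0$ is arbitrary.* □

Let $h$ be the topological entropy of the exosystem. Then $h=\rho h_0$, where $h_0$ is the entropy at $\rho=1$.

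**Assumption 2** *The set $\mathcal F$ is a compact convex set of maps $\mathbb B\to\mathbb R^2$, with a common Lipschitz constant and with norms at most $B$. The map $\theta\mapsto f(\cdot,\theta)$ is Lipschitz from $\Theta$ into $(\mathcal F,\|\cdot\|)$.* □

Assumptions 1 and 2 hold throughout, and we call such a map $f$ an *instance*. The explicit rates concern the following class.

**Assumption 3** *For some $\kappa\ge8$, $\mathcal F$ consists of all pairs $(\phi,c)$ of $C^1$ functions on $\mathbb B$ such that:*

- *$\phi$ is $1/\kappa$-strongly convex and $c$ is convex;*
- *their values, their gradients and the Lipschitz constants of their gradients are bounded by $\kappa$;*
- *$c(0)\le-1/\kappa$, and $c\ge1/\kappa$ on the unit sphere.* □

On this class the optimal value is continuous in $f$. Indeed, if $x$ is feasible for $c$ and $\|c-c'\|\le\eta\le1/\kappa$, then $(1-\kappa\eta)x$ is feasible for $c'$. Performance and safety are measured by

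$$J=\limsup_{t\to\infty}\frac1t\int_0^t\big(\phi(z_s,\theta_s)-\phi^*(\theta_s)\big)_+ds,\qquad U=\limsup_{t\to\infty}\frac1t\int_0^t\mathbf 1\{c(z_s,\theta_s)>0\}\,ds.$$

A *signal* is a measurable map $t\mapsto g_t\in\mathcal F$. A *word* of length $T\in\mathbb N$ is a signal on $[0,T)$ that is constant on each of the $T^2$ consecutive *slots* of length $1/T$. Its values are its *letters*. A *codebook* is a list of $M$ words of one length $T$, with repetitions allowed, and its *rate* is $T^{-1}\log M$. Let $\mathcal C_1,\mathcal C_2,\dots$ enumerate the codebooks with letters in a fixed countable dense subset of $\mathcal F$.

**Lemma 1** *For each instance and each $\eta>0$, there is a $\mathcal C_j$ of rate at most $h+\eta$ such that every signal $t\mapsto f(\cdot,\theta_t)$ is uniformly within $\eta$ of a concatenation of words of $\mathcal C_j$.* □

*Proof.* For small $\varepsilon$ and large $T$, take $N(T,\varepsilon)\le e^{(h+\eta)T}$ approximating trajectories. Their signals are uniformly Lipschitz in time, so they can be rounded to words with error $O(1/T)$. By forward invariance, these words approximate each successive segment of length $T$. ■

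## 4. Algorithm and Main Results

Under Assumption 3, the algorithm knows $n$, $\kappa$, $\sigma$ and a safety parameter. It does not know $\Psi$, $\Theta$, $p$, $\rho$, $h$ or the instance.

Time is divided into windows. Window $i$ has length $i^3$ and consists of $i^4$ periods of length $\tau=1/i$. In period $k$ the input is a constant $z_k$, and $Y_k$ is the increment of $y$ divided by $\tau$. For a signal $g$, we write $g_k\in\mathcal F$ for its average over period $k$.

**Prediction.** Window $i$ starts from the following prior $\pi_1$ on finitely many signals: choose $j\le i$ uniformly, and fill the window with independent uniform words of $\mathcal C_j$. With $\beta=2\sigma^2+16B^2\tau$, set

$$\hat f_k=\sum_g\pi_k(g)g_k,\qquad \pi_{k+1}(g)\propto\pi_k(g)\exp\Big(-\frac\tau\beta|Y_k-g_k(z_k)|^2\Big). \tag{4}$$

**Probing.** Let $\varrho=1/(9\kappa^2)$. The inputs of this step are an estimate $\hat f=(\hat\phi,\hat c)\in\mathcal F$, a margin $m\in[0,1/(2\kappa)]$ and a radius $r\in(0,\varrho]$.

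Let $\hat z$ minimize $\hat\phi$ over $\{\hat c\le-m\}$. Let $\mathbf e=-\nabla\hat c(\hat z)/|\nabla\hat c(\hat z)|$ if $|\nabla\hat c(\hat z)|\ge1/(4\kappa)$, and let $\mathbf e$ be a fixed unit vector otherwise. Put $\lambda=|\nabla\hat\phi(\hat z)|$ and $\ell=\min\{\varrho,\max\{r,\lambda/\kappa\}\}$. Apply

$$z=\begin{cases}\hat z+(r^2/\varrho)\mathbf e+r\omega&\text{with probability }1/2,\\ \hat z+\ell\mathbf e&\text{with probability }r^2/(4\ell^2),\\ \hat z&\text{otherwise,}\end{cases} \tag{5}$$

where $\omega$ is uniform on the unit sphere of $\mathbf e^\perp$, and $\omega=0$ if $n=1$. Thus the dither slides along the estimated boundary, with occasional probes into the interior.

**Tuning.** Set $a_1=1$. After window $i$, compute

$$b_i=\Big(i^{-4}\sum_k|Y_k-\hat f_k(z_k)|^2-2\sigma^2i\Big)_++i^{-1/4},\qquad a_{i+1}^2=2\max_{(i+1)/2\le j\le i}b_j. \tag{6}$$

The algorithm has two modes. In either mode, if $m_i>1/(2\kappa)$ or $r_i>\varrho$, it applies $z=0$ throughout window $i$, and still runs (4) and (6).

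*Moving-constraint mode, with parameter $u$.* Use (5) with $\hat f_k$, $m_i=2a_i/\sqrt u$ and $r_i^2=\sqrt n\,a_i$.

*Fixed-constraint mode, with parameter $\delta$.* Enumerate the rational points $x_1,x_2,\dots$ of $\mathbb B$, and let $X_0=\{0\}$. Before window $i$, insert a test phase of length $i^2$. In it, hold each $x\in X_{i-1}$ for time $i$, record the mean constraint output $\tilde c_i(x)$, and spend the remaining time at $0$. With $w_i=\sigma\sqrt{2\log(4i^3/\delta)/i}$, set

$$X_i=X_{i-1}\cup\{x_j:\ j\le i,\ \ \tilde c_i(x)+w_i+\kappa|x_j-x|<0\text{ for some }x\in X_{i-1}\}.$$

Choose a constraint function $c^i$ of the class that minimizes, within $1/i$, the Hausdorff distance $d_i$ between $\{c^i\le0\}$ and the convex hull $\mathrm{con}(X_i)$. Use (5) with $(\hat\phi_k,c^i)$, $m_i=0$ and $r_i^2=\sqrt n(a_i+d_i)$, and project the result onto $\mathrm{con}(X_i)$.

**Theorem 2** *Suppose Assumptions 1–3 hold. There is a constant $C$, depending only on $\kappa$, such that the following hold for every exosystem, every instance and every $\theta_0\in\Theta$.*

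*(a) If $c$ does not depend on $\theta$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ the fixed-constraint mode satisfies*
$$c(z_t)<0\ \text{ for all }t\ge0,\qquad J\le C\sigma\sqrt{nh}.$$

*(b) For $u\in(0,1)$, the moving-constraint mode satisfies almost surely*
$$U\le u,\qquad J\le C\sigma\sqrt{h(n+1/u)}.\qquad\square$$

The converse holds for each given exosystem. It applies even to controllers that know everything except $\theta_0$.

**Theorem 3** *Under Assumption 3, there is an absolute constant $c_*>0$ such that the following hold for every exosystem and every $\sigma>0$.*

*(a) There is an instance with a fixed constraint on which every controller, safe or not, has $EJ\ge c_*\min\{1,\sigma\sqrt{nh}\}$ for some $\theta_0$.*

*(b) For each $u\in(0,1/16]$, there is an instance on which every controller that has $EU\le u$ for all $\theta_0$ has $EJ\ge c_*\min\{1,\sigma\sqrt{h(n+1/u)}\}$ for some $\theta_0$.* □

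Safety under a fixed constraint therefore costs at most a constant factor. Under a moving constraint its price is polynomial in $1/u$, although the noise is Gaussian.

**Corollary 4** *Under Assumption 3, some controller achieves $J=U=0$ almost surely, on all instances and for all $\theta_0$, if and only if $h_0=0$. One controller does so for all such exosystems and all $\rho$.* □

Theorem 3 follows from an exact result that needs no convexity of $\phi$ or $c$. A *loss* is a continuous function $\Delta:\mathcal F\times\mathbb B\to[0,\infty)$ with $\min_z\Delta(f,z)=0$ for every $f$. Let $L_t=t^{-1}E\int_0^t\Delta(f(\cdot,\theta_s),z_s)ds$. Define

$$D(\gamma)=\sup_\nu\min_{z\in\mathbb B}E_{f\sim\nu}\big[\Delta(f,z)-\gamma|f(z)-\bar f_\nu(z)|^2\big],\qquad \mathcal E(x)=\inf_{\gamma\ge0}\{D(\gamma)+2\gamma\sigma^2x\}, \tag{7}$$

where $\nu$ ranges over the finitely supported laws on $\mathcal F$, and $\bar f_\nu$ is the mean of $\nu$.

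**Theorem 5** *Suppose Assumptions 1–2 hold, and let $\Delta$ be a loss. There is a continuous nondecreasing function $F$, depending only on $(\mathcal F,\Delta,\sigma)$, with $F(0)=0$ and*
$$\tfrac12\mathcal E\le F\le\mathcal E,$$
*such that for all $x\ge0$ and $\varepsilon>0$:*

*(a) One controller achieves $\limsup_tL_t\le F(x)+\varepsilon$ for every exosystem with $h\le x$, every instance and every $\theta_0$.*

*(b) For every exosystem with $h=x$, there are an instance, $C^\infty$ in $\theta$, and a law of $\theta_0$ under which every controller has $\liminf_tL_t\ge F(x)-\varepsilon$.* □

The instances in Theorems 3 and 5(b) depend on the exosystem and on the other parameters, and their derivatives in $\theta$ may be large. The square-root law also holds for one fixed and familiar cost.

**Theorem 6** *Let $p=n$, $\Theta\subset\frac12\mathbb B$, $\phi=\frac12|z-\theta|^2$ and $c=|z|^2-\frac14$. If $h_0>0$, there is $c_\Psi>0$, depending only on $(\Psi,\Theta)$, such that for all $\sigma,\rho>0$ every controller has $EJ\ge c_\Psi\min\{1,\sigma\sqrt\rho\}$ for some $\theta_0$.* □

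**Remark 7** *Galarza-Jimenez et al. (2022) obtain a pointwise bound with simple dynamics, for noiseless measurements and small $\rho$. Our guarantees are long-run averages with no uniform transient bound. The input may jump, the sampling period tends to zero, and (4) stores exponentially many hypotheses. The algorithm shows which limits are attainable and is not meant for direct implementation.* □

## 5. Analysis

We first analyze the algorithm. We then construct $F$ from codebooks, and show that an exosystem can reproduce any codebook whose rate is below its entropy.

### 5.1. Prediction Error

Let $f$ now denote the true signal. Let $\epsilon_k^2$ be the conditional mean of $|f_k(z_k)-\hat f_k(z_k)|^2$, given everything before $z_k$ is drawn.

**Lemma 8** *Run (4) on $[0,T]$ with any finitely supported prior, any $\tau\le1$ dividing $T$, and any causal rule for $z_k$. For each $g$ in the support of $\pi_1$,*
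$$\tau\sum_k\epsilon_k^2\le T\|f-g\|^2+\beta\log\frac1{\pi_1(g)}+\beta\log Z+\mathcal M,$$
*where $Z>0$, $EZ\le1$, $E\mathcal M=0$ and $E\mathcal M^2=O(T)$.* □

*Proof.* Let $\eta=\tau/\beta$, and evaluate all functions at $z_k$. Define
$$Z=\sum_g\pi_1(g)\exp\Big(\eta\sum_k\big(|Y_k-\hat f_k|^2-|Y_k-g_k|^2\big)\Big).$$
Period $k$ multiplies this sum by $\sum_g\pi_k(g)\exp(2\eta\,d_g\cdot(Y_k-\hat f_k)-\eta|d_g|^2)$, where $d_g=g_k-\hat f_k$.

Given the past and $z_k$, the vector $Y_k$ is Gaussian with mean $f_k$ and covariance $\sigma^2I/\tau$. Put $x_g=2\eta\,d_g\cdot(f_k-\hat f_k)$, so that $|x_g|\le8\eta B^2\le\frac12$. The conditional mean of the exponential is
$$\exp\big(x_g-16\eta^2B^2|d_g|^2\big)\le\exp(x_g-x_g^2)\le1+x_g .$$
Since $\sum_g\pi_k(g)x_g=0$, we get $EZ\le1$.

Keeping one term of $Z$ gives $\tau\sum_k(|Y_k-\hat f_k|^2-|Y_k-g_k|^2)\le\beta\log(Z/\pi_1(g))$. Each summand, including the factor $\tau$, has conditional mean at least $\tau(\epsilon_k^2-\|f-g\|^2)$ and conditional variance $O(\tau)$. ■

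### 5.2. Probing Along the Boundary

In this subsection and the next, $C$ depends only on $\kappa$.

**Lemma 9** *Under Assumption 3, the point (5) satisfies $\hat c(z)\le-m$. Let $f=(\phi,c)\in\mathcal F$ have optimal value $\phi^*$, and let $\epsilon^2=E|f(z)-\hat f(z)|^2$. Then*
$$E(\phi(z)-\phi^*)_+\le C\big(m+r^2+n\epsilon^2/r^2\big).\qquad\square$$

*Proof.* **Step 1: an interior ball.** Let $O=\hat z+\varrho\mathbf e+\varrho\mathbb B$. A point $\hat z+\xi$ of $O\cap\mathbb B$ has $|\xi|^2\le2\varrho\,\mathbf e\cdot\xi$. If $|\nabla\hat c(\hat z)|\ge1/(4\kappa)$, then
$$\hat c(\hat z+\xi)\le\hat c(\hat z)-\big(\tfrac1{4\kappa}-\kappa\varrho\big)\mathbf e\cdot\xi\le-m.$$
Otherwise, convexity gives $\hat c(\hat z)\le\hat c(0)+|\nabla\hat c(\hat z)|\le-3/(4\kappa)$, so $\hat c(\hat z+\xi)\le-3/(4\kappa)+2\kappa\varrho\le-m$.

Since $\hat c>0$ on the unit sphere, $O$ does not meet that sphere. Hence $O\subset\{\hat c\le-m\}$. All the points in (5) lie in $O$, which proves the first claim.

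The point $\hat z$ minimizes $\hat\phi$ over $O$, so $\nabla\hat\phi(\hat z)=\lambda\mathbf e$. If $\lambda>0$, then $\hat c(\hat z)=-m$. In that case $\hat z$ also maximizes $\hat c$ over $O$, so $\nabla\hat c(\hat z)$ is parallel to $\mathbf e$. Moreover $-\hat z\cdot\mathbf e\ge0$, by optimality of $\hat z$ and $\hat c(0)\le-m$.

**Step 2: gradient errors.** Let $d$ be either component of $f-\hat f$, and let $\nabla_\perp$ denote the gradient along $\mathbf e^\perp$. Set $\zeta=4\sqrt n\,\epsilon/r+3\kappa r$.

For $n\ge2$, the first line of (5) describes the boundary of a disc. By the divergence theorem, the mean of $\nabla_\perp d$ over this disc is
$$\frac{n-1}{r}E_\omega\big[d(\hat z+(r^2/\varrho)\mathbf e+r\omega)\,\omega\big].$$
By Cauchy–Schwarz in each direction, its norm is at most $\sqrt{2n}\,\epsilon/r$. The disc lies within $\sqrt2\,r$ of $\hat z$ and $\nabla d$ is $2\kappa$-Lipschitz, so $|\nabla_\perp d(\hat z)|\le\zeta$.

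The two atoms of (5) give $|d(\hat z)|\le2\epsilon$ and $|d(\hat z+\ell\mathbf e)|\le2\ell\epsilon/r$. Therefore $|\mathbf e\cdot\nabla d(\hat z)|\le4\epsilon/r+\kappa\ell\le\zeta+\lambda$. For the cost, this yields
$$|\nabla_\perp\phi(\hat z)|\le\zeta,\qquad-\zeta\le\mathbf e\cdot\nabla\phi(\hat z)\le2\lambda+\zeta.$$

**Step 3: the gap at $\hat z$.** Let $\hat z+\xi$ be the true minimizer, and let $s=(-\mathbf e\cdot\xi)_+$. Strong convexity gives
$$\phi(\hat z)-\phi^*\le2\zeta|\xi|+2\lambda s-|\xi|^2/(2\kappa). \tag{8}$$
Suppose $\lambda s>0$. By convexity of $c$,
$$c(\hat z)+\nabla c(\hat z)\cdot\xi\le0,\qquad c(\hat z)-\nabla c(\hat z)\cdot\hat z\le-1/\kappa.$$
Multiply the first inequality by $s'=-\hat z\cdot\mathbf e\in[0,1]$ and the second by $s\le2$, and add. The vector $s'\xi-s\hat z$ is orthogonal to $\mathbf e$ and has norm at most $2|\xi|$. Steps 1 and 2 give $|c(\hat z)|\le m+2\epsilon$ and $|\nabla_\perp c(\hat z)|\le\zeta$. Hence
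$$s/\kappa\le3(m+2\epsilon)+2\zeta|\xi|.$$
In all cases, maximizing (8) over $|\xi|$ gives $\phi(\hat z)-\phi^*\le C(m+\epsilon+\zeta^2)$.

**Step 4: the cost of probing.** We have $\hat\phi(z)\ge\hat\phi(\hat z)$ and $\lambda/\ell\le\kappa/\varrho$. Therefore
$$E|\phi(z)-\phi(\hat z)|\le3\epsilon+\tfrac12\big(\lambda r^2/\varrho+\kappa r^2\big)+\frac{r^2}{4\ell^2}\big(\lambda\ell+\kappa\ell^2/2\big)\le3\epsilon+Cr^2.$$
Add Step 3 and use $2\epsilon\le r^2+\epsilon^2/r^2$. ■

### 5.3. Self-Tuning and Proof of Theorem 2

Let $\bar\epsilon_i^2$ be the mean of $\epsilon_k^2$ over window $i$. Take $\mathcal C_j$ from Lemma 1. For $i\ge j$, some $g$ has $\|f-g\|\le\eta$ and $\log(1/\pi_1(g))\le(h+\eta)i^3+\log i+O(1)$.

In Lemma 8, $P(\log Z>i)\le e^{-i}$ and $P(|\mathcal M|>i^{5/2})=O(i^{-2})$. By the Borel–Cantelli lemma, and since $\eta$ is arbitrary,
$$\limsup_i\bar\epsilon_i^2\le2\sigma^2h\quad\text{a.s.}$$

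Each term $|Y_k-\hat f_k(z_k)|^2$ in (6) has conditional mean $\epsilon_k^2+2\sigma^2i$ and conditional variance $O(i^2)$. The average of the centered terms thus exceeds $i^{-1/4}$ in absolute value with probability $O(i^{-3/2})$. So, almost surely, $\bar\epsilon_i^2\le b_i\le\bar\epsilon_i^2+2i^{-1/4}$ for large $i$, and
$$\limsup_i a_i\le2\sigma\sqrt h. \tag{9}$$

Call window $i$ *bad* if $b_i>a_i^2$. If $N\le i<i'\le2N$ and $i'$ is bad, then $b_{i'}>2b_i$. In this range the $b_i$ are bounded above and are at least $(2N)^{-1/4}$, so only $O(\log N)$ windows are bad. The bad windows, the test phases and the last incomplete window therefore occupy a vanishing fraction of time. It suffices to consider late windows with $\bar\epsilon_i\le a_i$.

Two further errors vanish. First, averages over a window of bounded quantities differ by $o(1)$ from the averages of their conditional means, again by Chebyshev's inequality and Borel–Cantelli. Second, within period $k$ the true signal is within $O(1/i)$ of $f_k$. Finally, a window spent at $z=0$ is safe, and its excess cost is at most $2\kappa\le C(m_i+r_i^2)$.

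**Part (b).** By Lemma 9, the mean excess cost in the window is at most $Ca_i(u^{-1/2}+\sqrt n)+o(1)$. With (9), this bounds $J$.

Since $m_i\ge i^{-1/8}$, for large $i$ a violation during period $k$ forces $|f_k(z_k)-\hat f_k(z_k)|>m_i/2$. By Markov's inequality, the fraction of such periods is at most $4\bar\epsilon_i^2/m_i^2+o(1)\le u+o(1)$.

**Part (a).** Phase $i$ makes at most $i$ tests, and each errs by more than $w_i$ with probability at most $\delta/(2i^3)$. So, with probability at least $1-\delta$, no test does. On this event every $X_i$ is strictly feasible, and by convexity so is every input.

Let $x$ be rational with $c(x)<0$. Then $c\le-\eta$ on the segment $[0,x]$ for some $\eta>0$. Subdivide the segment by rational points less than $\eta/(2\kappa)$ apart. For large $i$, each of these points certifies the next, so $x$ eventually enters $X_i$.

Hence $\mathrm{con}(X_i)\to\{c\le0\}$ in Hausdorff distance. Since $c$ is a candidate for $c^i$, we get $d_i\to0$ and $\{c^i\le0\}\to\{c\le0\}$.

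Apply Lemma 9 to the pairs $(\phi_k,c^i)$ and $(\hat\phi_k,c^i)$. The projection moves a point by at most $d_i$, so the $\epsilon$ of that lemma is at most $\epsilon_k+2\kappa d_i$. The mean excess cost in the window is thus at most $C\sqrt n(a_i+d_i)+o(1)$, and (9) completes the proof. ■

### 5.4. The Value of a Codebook

We return to a general class $\mathcal F$ and loss $\Delta$, with $\bar\Delta=\max\Delta$. For a finitely supported prior $\pi$ on words of length $T$, let
$$\mathrm{val}(\pi)=\inf_{\text{controllers}}\ \frac1T\sum_g\pi(g)\int_0^TE_g\,\Delta(g_t,z_t)\,dt .$$
The value of a codebook is that of the uniform prior on its list. Define
$$F(x)=\sup\{\mathrm{val}(\mathcal C):\ \mathcal C\text{ is a codebook of rate at most }x\}.$$

Given a finite family $\mathcal G$ of signals, let $\bar\Lambda_t$ be the mean of $\Lambda_t(g)$ over $\mathcal G$. Define $\mathrm{val}_\alpha(\pi,\mathcal G)$ like $\mathrm{val}(\pi)$, but with $\Delta(g_t,z_t)$ multiplied by $\mathbf 1\{\Lambda_t(g)\le e^{\alpha T}\bar\Lambda_t\}$. This counts the loss only while the log-likelihood ratio of the true word is at most $\alpha T$.

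**Lemma 10** *If $0\le\alpha<\alpha'$, then $\mathrm{val}_\alpha(\pi,\mathcal G)\le F(\alpha')+o(1)$ as $T\to\infty$, uniformly in $\pi$ and $\mathcal G$.* □

*Proof.* Round $z$ to a point $[z]$ of a $1/T$-net of $\mathbb B$ with at most $(3T)^n$ points. Let $\tilde\Lambda_t(g)$ be the density associated with $(t,z)\mapsto g_t([z])$. For a fixed controller, time and sample path, put
$$G(g)=\min\{\tilde\Lambda_t(g)/\bar\Lambda_t,\ e^{\alpha T}\}\,\Delta(g_t,[z_t]).$$
By (2) and the uniform continuity of $\Delta$,
$$E_Q[\bar\Lambda_tG(g)]=E_Q\big[\min\{\Lambda_t(g),e^{\alpha T}\bar\Lambda_t\}\Delta(g_t,z_t)\big]+o(1), \tag{10}$$
uniformly. The expectation on the right lies between the truncated and the full expected loss at time $t$ under $P_g$.

Represent a word by the numbers $g_s(x)$, $|g_s(x)|^2$ and $\Delta(g_s,x)$, over all slots and all net points $x$. This is a vector of dimension $d\le4T^2(3T)^n$. Both $\log\tilde\Lambda_t(g)$ and $\Delta(g_t,[z_t])$ are linear functions of this vector. Therefore
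$$G(g)=\int_0^{e^{\alpha T}}\!\!\int_0^{\bar\Delta}\mathbf 1\{\tilde\Lambda_t(g)>v\bar\Lambda_t,\ \Delta(g_t,[z_t])>v'\}\,dv'\,dv$$
is an integral of indicators of intersections of two half-spaces. This holds for every controller, time and path.

Sample $M=\lfloor e^{\alpha'T}\rfloor$ words from $\pi$, and apply (F4) with $\eta^2=e^{-\alpha T}/T^2$. Here $M\eta^2$ grows exponentially in $T$, while $\log s$ grows polynomially. So, for large $T$, some sample satisfies
$$\hat\pi(S)\ge(1-1/T)\pi(S)-e^{-\alpha T}/T$$
for all such sets $S$. Integrating gives $\sum_g\hat\pi(g)G(g)\ge(1-1/T)\sum_g\pi(g)G(g)-\bar\Delta/T$.

Multiply by $\bar\Lambda_t$, which has $Q$-mean one, take expectations, and average over $t$. By (10), the sampled codebook has value at least $\mathrm{val}_\alpha(\pi,\mathcal G)-o(1)$. ■

**Lemma 11** *The function $F$ is continuous and nondecreasing, $F(0)=0$, and $\mathcal E/2\le F\le\mathcal E$. Moreover, for all $\gamma\ge0$,*
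$$F(x)\ge\min\{D(\gamma),\,2\gamma\sigma^2x\}.\qquad\square \tag{11}$$

*Proof.* **Upper bound.** Fix $\gamma$ and a codebook of rate at most $x$. For any $\hat f\in\mathcal F$ we have $E_\nu|f(z)-\hat f(z)|^2\ge E_\nu|f(z)-\bar f_\nu(z)|^2$. The minimax theorem thus gives a law of $z$ such that
$$E\big[\Delta(f,z)-\gamma|f(z)-\hat f(z)|^2\big]\le D(\gamma)$$
for each of the finitely many letters $f$. Rounding $\hat f$ to a finite net makes this choice measurable, at an arbitrarily small cost.

Use this law with (4), the uniform prior on the codebook, and a period $\tau$ dividing the slots. Take expectations in Lemma 8 with $g=f$. The value of the codebook is at most $D(\gamma)+\gamma\beta x$. Letting $\tau\to0$ gives $F\le\mathcal E$.

**Lower bound.** Let $0<\alpha_0<\alpha<x$. Fix $\nu$ whose minimum $D_\nu$ in (7) is nonnegative. Let $\pi$ draw the $T^2$ letters independently from $\nu$, and let $\mathcal G$ consist of the constant signal $\bar f_\nu$. Put
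$$I_t=\frac1{2\sigma^2}\int_0^t|g_s(z_s)-\bar f_\nu(z_s)|^2ds.$$
Let $t^*$ be the first slot endpoint at which $I_t>\alpha_0T$, and let $t^*=T$ if there is none. By (1) and Chebyshev's inequality, the event $\{t<t^*,\ \Lambda_t(g)>e^{\alpha T}\bar\Lambda_t\}$ has probability $O(1/T)$.

Condition on the seed and on the letters and outputs before a given slot. This determines whether the slot precedes $t^*$, and the new letter has law $\nu$. By (2), whatever that letter is, the law of the output increments in the slot is within $O(T^{-1/2})$ in total variation of their law under $Q$. So, for $t$ in the slot, the conditional mean of $\Delta(g_t,z_t)-\gamma|g_t(z_t)-\bar f_\nu(z_t)|^2$ is at least $D_\nu-O(T^{-1/2})$. Consequently
$$E\int_0^{t^*}\Delta\,dt\ \ge\ E\big[D_\nu t^*+2\gamma\sigma^2I_{t^*}\big]-O(\sqrt T)\ \ge\ T\min\{D_\nu,2\gamma\sigma^2\alpha_0\}-O(\sqrt T).$$
Apply Lemma 10, let $T\to\infty$ and $\alpha_0\to x$, and take the supremum over $\nu$. This gives (11).

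The function $D$ is nonnegative, nonincreasing and Lipschitz. For $x>0$, choose $\gamma$ with $D(\gamma)=2\gamma\sigma^2x$. Then $\mathcal E(x)\le2D(\gamma)\le2F(x)$.

**Continuity.** Given a codebook and integers $q'<q$, concatenate $q'$ of its words in all possible ways, and pad to length $qT$ with a fixed letter. The rate is multiplied by $q'/q$. The $q'$ words are independent, so the new value is at least $q'/q$ times the old one. Thus $\alpha F(x)\le F(\alpha x)\le F(x)$ for rational $\alpha\in(0,1)$, and $F$ is continuous on $(0,\infty)$.

It remains to show that $D(\gamma)\to0$ as $\gamma\to\infty$, which gives $\mathcal E(0)=\mathcal E(0^+)=0$. Given $\eta\in(0,1)$, choose a finite set $\mathcal N\subset\mathbb B$ and $\eta'>0$ such that $\max_{\mathcal N}|f-f'|\le\eta'$ implies $\|\Delta(f,\cdot)-\Delta(f',\cdot)\|\le\eta$.

Draw $z$ uniformly from $\mathcal N$ with probability $\eta$, and otherwise take a zero of $\Delta(\bar f_\nu,\cdot)$. Each $f$ then has either $E\Delta(f,z)\le\eta(1+\bar\Delta)$ or $E|f(z)-\bar f_\nu(z)|^2\ge\eta\eta'^2/|\mathcal N|$. Hence $D(\gamma)\le\eta(1+\bar\Delta)$ for large $\gamma$. ■

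### 5.5. Embedding a Codebook in the Exosystem

**Lemma 12** *Let $\mathcal C$ be a codebook of rate less than $h$, and let $\varepsilon>0$. There are an instance, $C^\infty$ in $\theta$, and a law of $\theta_0$ under which every controller has $\liminf_tL_t\ge\mathrm{val}(\mathcal C)-\varepsilon$.* □

*Proof.* Let $\mathcal C$ have $M$ words of length $T$, and let $q\ge3$ be an integer. Constants in $O(\cdot)$ do not depend on $q$, on the horizon or on the controller.

**Step 1: a measurable instance.** By (F1), choose an ergodic $\mu$ with $h_\mu T>\log M$. Apply (F2) with heights $qT$ and $qT+\sqrt2$. A trajectory then crosses successive *towers*, each of one of these heights. The base map has entropy larger than $q\log M$. By (F3), the towers can be labeled by $q$-tuples of words so that successive labels are independent and uniform.

Define $f^\circ(\cdot,\theta)$ so that, in each tower, it plays the $q$ words of the label and then a fixed letter. Start from a base point with law $\mu_X$, at an independent uniform height $s\in[0,1)$. At all times, the law of $\theta_t$ has density at most $qT+2$ with respect to $\mu$.

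**Step 2: smoothing.** The map $f^\circ$ takes finitely many values $f^1,\dots,f^l$. Choose compact subsets $K_1,\dots,K_l$ of its level sets with total $\mu$-measure at least $1-1/(q(qT+2))$. Take a smooth partition of unity $(\psi_j)$ with $\psi_j=1$ on $K_j$, and set $f(z,\theta)=\sum_j\psi_j(\theta)f^j(z)$.

This is an instance because $\mathcal F$ is convex. At each time, $f(\cdot,\theta_t)\ne f^\circ(\cdot,\theta_t)$ with probability at most $1/q$.

**Step 3: comparison with an ideal law.** Fix a horizon $t=N(qT+2)$. The towers $0,\dots,2N-1$ cover $[0,t]$, and the towers $1,\dots,N-1$ lie inside it. Call $s$ together with these $2N$ heights the *clock*.

Let $P$ be the true joint law of the clock, the labels, the seed and the output. Let $P^\circ$ be the law under which the clock has the same marginal, the labels are independent of the clock, and the output is driven by the signal that the clock and labels prescribe.

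The mutual information between clock and labels is at most $2N\log2$. The chain rule, the convexity of KL divergence and (1) give
$$\mathrm{KL}(P\,\|\,P^\circ)\le2N\log2+\frac{2B^2t}{\sigma^2q}=O(t/q).$$

**Step 4: transferring the bound.** Let $R$ be the loss, computed with the prescribed signal, over the $q(N-1)$ words in the towers $1,\dots,N-1$. Under $P^\circ$, each word is uniform given the clock and everything before it. Its loss lies in $[0,T\bar\Delta]$ and has conditional mean at least $T\,\mathrm{val}(\mathcal C)$. By Hoeffding's lemma, for $v>0$,
$$\log E^\circ e^{-vR}\le q(N-1)\big(-vT\,\mathrm{val}(\mathcal C)+v^2T^2\bar\Delta^2/8\big).$$
The Donsker–Varadhan inequality states that $-vE_PR\le\mathrm{KL}(P\|P^\circ)+\log E^\circ e^{-vR}$. Take $v=q^{-1/2}$. By Step 2,
$$L_t\ \ge\ \frac{E_PR}{t}-\frac{\bar\Delta}{q}\ \ge\ \frac{q(N-1)T}{N(qT+2)}\mathrm{val}(\mathcal C)-O(q^{-1/2}).$$
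Consecutive horizons are a bounded distance apart. Choosing $q$ large and letting $N\to\infty$ proves the lemma. ■

### 5.6. Proof of Theorem 5

Lemma 11 gives the properties of $F$. Part (b) is trivial for $x=0$. For $x>0$ it follows from Lemma 12 and the continuity of $F$.

For part (a), choose $\eta\in(0,\sigma^2/2]$ with $F(x+5\eta)\le F(x)+\varepsilon$. Consider the codebooks $\mathcal C_j$ with $j\le T$, rate at most $x+\eta$ and word length at most $\sqrt T$. Let $\mathcal G_T$ consist of the restrictions to $[0,T)$ of concatenations of words from any one of them. For large $T$, $|\mathcal G_T|\le e^{(x+2\eta)T}$.

Fix a finite $1/T$-net of $\mathcal F$. Let $\mathcal W_T$ be the finite set of words of length $T$, with letters in this net, that lie within $2\eta$ of $\mathcal G_T$. For $g\in\mathcal W_T$, equation (1) gives, under $P_g$,
$$\log(\Lambda_t(g)/\bar\Lambda_t)\le(x+3\eta)T+\mathcal M_t.$$
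This exceeds $(x+4\eta)T$ with probability $O(1/T)$. By Lemma 10, every prior $\pi$ on $\mathcal W_T$ satisfies
$$\mathrm{val}(\pi)\le\mathrm{val}_{x+4\eta}(\pi,\mathcal G_T)+O(1/T)\le F(x+5\eta)+o(1).$$

Controllers can be mixed through the seed, so their vectors of expected losses form a convex set. By the minimax theorem, one controller attains the last bound on every word of $\mathcal W_T$. Run these controllers on consecutive intervals of lengths $T=1,2,\dots$, applying $z=0$ if $\mathcal W_T$ is empty.

Consider any instance with $h\le x$. By Lemma 1, for large $T$ every segment of its signal of length $T$ is within $O(1/T)$ of a word of $\mathcal W_T$. By (2), the mean loss on the segment differs by $o(1)$ from the mean loss on that word. ■

### 5.7. Proofs of Theorem 3 and Corollary 4

Assume $h>0$, since Theorem 3 is trivial otherwise. Let $c_0=|z|^2-\frac14$. We apply Theorem 5(b) to two subclasses of the class in Assumption 3. Reverse Fatou converts bounds on $L_t$ into bounds on $EJ$ and $EU$, averaged over $\theta_0$.

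**Part (a).** Take the pairs $(\frac12|z|^2-v\cdot z,\ c_0)$ with $|v|\le\frac12$. The excess cost is $\Delta=\frac12|z-v|^2$. Let $\nu$ make $v$ uniform on the $2n$ signed coordinate vectors of length $s$. Then
$$E_\nu\Delta=\tfrac12(|z|^2+s^2),\qquad E_\nu|f(z)-\bar f_\nu(z)|^2=s^2|z|^2/n.$$
So $D(n/(2s^2))\ge s^2/2$. With $s^2=\min\{\frac14,\sigma\sqrt{2nh}\}$, inequality (11) gives $F(h)\ge s^2/2$. This proves (a).

**Part (b).** Let $s=\min\{\frac18,\sigma\sqrt{h/(4u)}\}$ and $\phi(z)=\frac12|z|^2-z^{(1)}$, where $z^{(1)}$ is the first coordinate. Take the pairs $(\phi,c_0+v)$ with $v\in[0,s]$, and the loss
$$\Delta=(\phi(z)-\phi^*)_++\frac{s}{64u}\min\{1,\,2c(z)_+/s\}.$$
Let $\nu$ choose $v=s$ with probability $8u\le\frac12$, and $v=0$ otherwise.

If $c_0(z)\le-s/2$, then $|z|\le(1-s)/2$, and the excess cost for $v=0$ is at least $s/4$. Otherwise the penalty for $v=s$ equals $s/(64u)$. In both cases $E_\nu\Delta\ge s/8$.

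The variance in (7) is at most $8us^2\le2\sigma^2h$. Therefore $\mathcal E(h)\ge s/8$ and $F(h)\ge s/16$. On some instance, every controller then has
$$EJ+\frac s{64u}EU\ge\frac s{32}.$$
If $EU\le u$, this gives $EJ\ge s/64$. Using whichever of this instance and that of part (a) gives the larger bound proves (b). ■

In Corollary 4, necessity is Theorem 3(a). For sufficiency, run the moving-constraint mode with $m_i=\sqrt{a_i}$. If $h=0$, then $a_i\to0$ by (9). In a window that is not bad, Section 5.3 bounds the excess cost by $C(\sqrt{a_i}+\sqrt n\,a_i)+o(1)$ and the violation fraction by $4a_i+o(1)$. Both tend to zero. ■

### 5.8. Proof of Theorem 6

Rescaling time makes $\rho=1$ and changes the noise intensity to $\sigma\sqrt\rho$. Put $\varsigma=\min\{1,\sigma\sqrt\rho\}$. Here $C$ depends only on $(\Psi,\Theta)$.

By (F1), there are an invariant measure $\mu$ and a finite partition with $\mu$-null boundaries whose entropy rate $h_1$ under $S_1$ is positive. Draw $\theta_0$ from $\mu$, and suppose that $EJ<\eta\varsigma$ with $\eta\le1$. Let $x_k=\int_k^{k+1}|z_t-\theta_t|^2dt$. By reverse Fatou, the long-run mean of $Ex_k$ is at most $2\eta\varsigma$.

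**The measurements carry little information.** The estimate $\hat\theta_k=\int_{k-1}^kS_{k-t}(z_t)\,dt$ satisfies $|\hat\theta_k-\theta_k|^2\le Cx_{k-1}$, by Grönwall's inequality. Let $V_k\in\mathbb Z^n$ be $(\theta_k-\hat\theta_k)/\sqrt\varsigma$ with each coordinate rounded toward zero. Put $\tilde\theta_k=\hat\theta_k+\sqrt\varsigma\,V_k$. Then
$$|V_k|^2\le Cx_{k-1}/\varsigma,\qquad|\tilde\theta_k-\theta_k|^2\le\min\{n\varsigma,\,Cx_{k-1}\}.$$

Reveal in order the seed, $y_{[0,1]}$, $V_1$, $y_{[1,2]}$, $V_2$, and so on. By Gibbs' inequality, the information about $\theta_0$ added by $V_k$ is at most
$$H(V_k)\le\eta^{-1/2}E|V_k|^2+\log\sum_{v\in\mathbb Z^n}e^{-|v|^2/\sqrt\eta}.$$

The information added by $y_{[k,k+1]}$ is at most the mean KL divergence from its true conditional law to the law generated by the trajectory starting at $\tilde\theta_k$. We have
$$|\phi(z,\theta)-\phi(z,\tilde\theta)|\le|\theta-\tilde\theta|\,\big(|z-\theta|+|\theta-\tilde\theta|\big).$$
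By (1), that divergence is at most $CE(x_k+x_{k-1})/\varsigma$. The long-run information per unit time is therefore bounded by a quantity that tends to zero with $\eta$, uniformly in $\sigma$, $\rho$ and the controller.

**Tracking requires information.** Let $A_k$ be the cell of the partition containing $\theta_k$. It also contains $\hat\theta_k$, unless $|\hat\theta_k-\theta_k|>\eta^{1/4}$ or $\theta_k$ is within $\eta^{1/4}$ of a cell boundary. The mean probability of these events tends to zero with $\eta$. By Fano's inequality, so does the mean of $H(A_k\mid\hat\theta_k)$. However,
$$Nh_1\le H(A_1,\dots,A_N)\le I(\theta_0;\ \text{data revealed by time }N)+\sum_{k\le N}H(A_k\mid\hat\theta_k).$$
This is a contradiction when $\eta$ is below a threshold depending only on $(\Psi,\Theta)$. ■

## 6. Illustrative Examples

**Example 1.** The simulations of Galarza-Jimenez et al. (2022) use a periodic exosystem and a planar Lotka–Volterra system. Both have zero entropy. In fact, every planar exosystem does: its ergodic measures are carried by equilibria and periodic orbits, by the Poincaré–Bendixson theory, so (F1) gives $h_0=0$.

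For any such exosystem, any $\rho$, and any instance with a fixed constraint under Assumption 3, Theorem 2(a) gives safety at all times and $J=0$, with probability at least $1-\delta$. By strong convexity, the time average of the squared distance to the optimizer then tends to zero.

**Example 2.** Consider the unit-time suspension of the torus map $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, smoothly embedded in $\frac12\mathbb B$. Its entropy is $h_0=\log\frac{3+\sqrt5}2$. For the cost $\frac12|z-\theta|^2$, Theorems 2(a) and 6 show that the optimal error has order exactly $\sigma\sqrt\rho$ as $\rho\to0$. A slow chaotic exosystem is thus harder to follow than an arbitrarily fast periodic one.

## 7. Conclusions

We showed that, under white measurement noise, the worst-case long-run performance of model-free constrained optimization depends on the exosystem only through its topological entropy. For smooth strongly convex programs, and until the error saturates, the optimal excess cost has order $\sigma\sqrt{nh}$ under a fixed safety constraint. It has order $\sigma\sqrt{h(n+1/u)}$ when a moving constraint may be violated a small fraction $u$ of the time. It remains open to identify $F$ exactly, and to find the exosystems for which these limits can be reached by efficient, finite-dimensional dynamics.

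## References

L. M. Abramov. On the entropy of a flow. *Dokl. Akad. Nauk SSSR*, 128:873–875, 1959.

M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5):1227–1244, 2015.

G. Bianchin and B. Van Scoy. The internal model principle of time-varying optimization. arXiv:2407.08037, 2024.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, 2005.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

F. Galarza-Jimenez, J. I. Poveda, and E. Dall'Anese. Sliding-seeking control: Model-free optimization with safety constraints. In *Learning for Dynamics and Control*, PMLR 168, 2022.

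T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. on Information Theory*, 39(3):752–772, 1993.

X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.

S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452, 2023.

D. Rudolph. A two-valued step coding for ergodic flows. *Mathematische Zeitschrift*, 150:201–220, 1976.

A. V. Savkin. Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control. *Automatica*, 42(1):51–62, 2006.

Ya. G. Sinai. On a weak isomorphism of transformations with invariant measure. *Mat. Sbornik*, 63:23–42, 1964.

Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. In *ICML*, 2015.

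P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

Q. Wang, P. McNamee, and Z. Nili Ahmadabadi. Logarithmic barrier functions for practically safe extremum seeking control. arXiv:2604.03138, 2026.

A. Williams, M. Krstić, and A. Scheinker. Semi-global practical extremum seeking with practical safety. arXiv:2309.15401, 2023.

C. T. Yilmaz, M. Diagne, and M. Krstić. Perfect tracking of time-varying optimum by extremum seeking. arXiv:2402.14178, 2024.
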